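# The Price of Spare Atoms: Worst-Case Measurement Bounds for Gauge$_p$ Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gauge$_p$ machine of Eftekhari and Mohajerin Esfahani recovers an $r$-sparse model by fitting at most $p$ atoms under a bound on their total weight. It links $\ell_0$-pursuit to convex atomic norm regularization. We study how many measurements it needs when the linear operator may be chosen freely. Throughout, the alphabet is symmetric, $2\le r\le p$, recovery is uniform over models, and the noise is worst-case.

For every such alphabet and at constant accuracy, a measurement with relative noise $\epsilon$ gives the machine $O(1+\frac rp\log\frac1\epsilon)$ bits. For sparse vectors in $\mathbb R^d$ and $\epsilon$ below an absolute constant, we deduce that the optimal number of measurements has order
$$\min\Big\{r\log\frac{ed}{r},\ \ p+\frac{p\log(ed/r)}{\log(1/\epsilon)}\Big\}.$$
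Each term is attained using only one of the machine's two constraints.

For signed $\Delta$-separated point sources in $[0,1]^k$ with $\Delta\le c(kr)^{-2}$, the optimal order is $k\min\{p,\,r\log(1/\Delta)\}$. This holds for continuous sensors at noise $\Delta^a$, and for piecewise affine sensors with at most $\Delta^{-ak}$ pieces even without noise, for any fixed $a\ge3$. The noiseless bound combines a matrix version of stable committee selection with Gromov's waist inequality.

## 1. Introduction

A model $x^\sharp$ is $r$-sparse in an alphabet $\mathcal A$ if it is a nonnegative combination of $r$ atoms of $\mathcal A$. We observe $y=\mathcal L(x^\sharp)+e\in\mathbb R^m$, where $\mathcal L$ is linear and $e$ is noise. The classical approach to recovery bounds the total weight of the atoms, which gives a convex program [2]. The alternative, $\ell_0$-pursuit, bounds their number.

Eftekhari and Mohajerin Esfahani [1] combined the two. Their gauge$_p$ function $\mathcal G_p(x)$ is the least total weight of a decomposition of $x$ into at most $p$ atoms, and their machine is
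$$\min_x\ \|\mathcal L(x)-y\|_2\quad\text{subject to}\quad \mathcal G_p(x)\le \mathcal G_p(x^\sharp).\tag{1.1}$$
They suggested that intermediate values of $p$ offer new statistical trade-offs, since the weight bound can help when $\mathcal L$ is no longer injective on $p$-sparse models. Their guarantee is a sufficient condition for random operators, aimed at $p$ comparable to $r$. It leaves the trade-off itself undetermined.

The two ends differ in how much they extract from a measurement. A measurement with relative noise $\epsilon$ can carry about $\log(1/\epsilon)$ bits, and $\ell_0$-pursuit can use them. In uniform recovery over a symmetric alphabet, the convex machine uses only a constant number. We show that in between
$$\text{bits per measurement}\ \lesssim\ 1+\frac rp\log\frac1\epsilon .\tag{1.2}$$

**Contributions.**

1. We prove (1.2) for every symmetric alphabet and every linear operator (Theorem 3.2). It is attained up to a constant when $m\ge Cp$ (Remark 4.2).
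2. When the measured alphabet is a finite union of convex sets, we prove a bound that does not deteriorate as $\epsilon\to0$. Once $O(\lceil m/p\rceil)$ linear combinations of the measurements are held fixed, the number of convex pieces limits what the machine can extract (Theorem 3.4).
3. We determine, up to absolute constants, the optimal number of measurements for sparse vectors, for all $2\le r\le p\le d$ and all noise levels below an absolute constant (Theorem 4.1).
4. We determine the optimal order for signed super-resolution in every dimension, in the regimes described in the abstract (Theorem 4.3).

**Additional details.** Section 2 recalls the volume argument behind the lower bounds of Do Ba, Indyk, Price and Woodruff [3] and Foucart, Pajor, Rauhut and Ullrich [4]. That argument needs a norm or a quasi-norm. The function $\mathcal G_p$ is neither, and the image of its unit sublevel set can have volume zero. Information-theoretic bounds such as [5] apply to all decoders, so they cannot detect the cost of taking $p>r$.

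Section 3 contains the general results. The first combines the disjoint-translates argument of Ruzsa's covering lemma [8] with a telescoping product of volumes. The second rests on a matrix analogue of the committee theorem of Jiang, Munagala and Wang [9]. We borrow their plan of finding a stable lottery and then recursing. We also use an exchangeability argument for leverage scores, as in [10], and a normalization related to the scatter estimators of [11].

Section 4 gives the two applications. Its upper bounds use standard Gaussian estimates, and the main novelty lies in the matching lower bounds. The closest conclusion we know is that of Oymak et al. [6]: for generic measurements, combining convex penalties does no better, in order, than the best single penalty. Here one constraint is nonconvex and the operator is arbitrary. Combined $\ell_0$ and $\ell_1$ regularization is studied for prediction in [7], and convex recovery of separated sources from random measurements in [14].

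**Scope.** Our lower bounds exhibit one bad model and one bad noise vector. They do not address typical models or random noise. Symmetry matters too, since nonnegative sources can be recovered by convex programming without separation [15]. Finally, for some alphabets the convex gauge fails even with complete data [1, Section 2], and our results do not dispute the value of (1.1) there.

**Kurzgesagt.** Allowing $p$ atoms instead of $r$ divides the usable precision of the measurements by about $p/r$. For sparse vectors, if (1.1) succeeds with $m$ measurements, then one of its two constraints alone succeeds with $O(m)$ suitably chosen measurements.

**Notation.** The letters $c,C$ denote positive absolute constants whose values may change, and $\asymp$ denotes equality up to such constants. The Euclidean unit ball is $\mathbb B$. A Gaussian matrix has independent standard normal entries. For a positive semidefinite matrix $M$, let $\mathcal E(M)=M^{1/2}\mathbb B$. This ellipsoid increases with $M$, and $\mathcal E(M+M')\subset\mathcal E(M)+\mathcal E(M')$.

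For a set $Y$, let
$$\operatorname{conv}_t(Y)=\Big\{\sum_{i=1}^t c_iy_i:\ y_i\in Y,\ c_i\ge0,\ \sum_i c_i\le1\Big\},\qquad \operatorname{conv}_0(Y)=\{0\}.$$
We repeatedly use that $\alpha\operatorname{conv}_t(Y)+\beta\operatorname{conv}_u(Y)\subset(\alpha+\beta)\operatorname{conv}_{t+u}(Y)$ for $\alpha,\beta\ge0$.

## 2. Classical (Convex) Measurement Bound

We first fix the setting and say what it means for the machine to extract information.

**Assumption 2.1 (Setting).** The alphabet $\mathcal A=-\mathcal A$ lies in a real vector space. The operator $\mathcal L$ is linear with values in $\mathbb R^m$, and $\mathcal L(\mathcal A)$ is compact. Errors are measured in a seminorm $\|\cdot\|$ that is at most $1$ on $\mathcal A$. The integers $r,p$ satisfy $2\le r\le p$, and $s=\lfloor r/2\rfloor$.

This assumption is in force throughout. We have $\mathcal G_p(x)=\inf\{t\ge0:x\in t\operatorname{conv}_p(\mathcal A)\}\ge\|x\|$.

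**Definition 2.2 (Collapse).** An $r$-sparse model $z$ with $\|z\|>0$ *collapses at noise level $\epsilon$* if there is $\hat x$ with
$$\hat x\in\tfrac12\|z\|\operatorname{conv}_p(\mathcal A),\qquad \|\mathcal L(\hat x-z)\|_2\le\epsilon .$$

Collapse is a failure of the machine. Take $x^\sharp=z$ and $e=\mathcal L(\hat x-z)$. Then $\hat x$ is feasible in (1.1) and has zero residual, so it is a solution. Yet $\|\hat x-z\|\ge\|z\|/2$.

**Definition 2.3 (Code).** For $0<\delta\le2$, a *$\delta$-code* is a finite set $\mathcal X\subset\operatorname{conv}_s(\mathcal A)$ whose distinct elements satisfy $\|x-x'\|\ge\delta$. It is *resolved at noise level $\epsilon$* if none of the $r$-sparse differences $x-x'$, with $x\ne x'$, collapses at that level.

A machine that recovers all these differences with relative error below $1/2$ resolves the code. The quantity in (1.2) is $m^{-1}\log|\mathcal X|$, for constant $\delta$. The next lemma is the classical bound [3, 4] in this language.

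**Lemma 2.4 (Convex regime).** If $p\ge m$ and a $\delta$-code $\mathcal X$ is resolved at noise level $0$, then
$$\log|\mathcal X|\le m\log(1+4/\delta).$$

The condition $p\ge m$ cannot simply be dropped. A generic matrix with $p+r$ rows is injective on the span of any $p+r$ coordinates, however many columns it has.

## 3. Nonconvex Measurement Bounds and Main Results

### 3.1. A Covering Lemma for Nonconvex Hulls

Adding one atom can increase the volume of a thickened nonconvex hull enormously. This cannot happen at every step, because the convex hull limits the total growth.

**Lemma 3.1 (Covering).** Let $K\subset\mathbb R^m$ be a symmetric convex body, let $\eta>0$, and let $n\ge0$ be an integer. Take $y_1,\dots,y_J\in\mathbb R^m$ and put $Y=\{\pm y_i\}_i$. Suppose that
$$y_i-y_l\notin\eta\operatorname{conv}_{2n}(Y)+K\qquad\text{for all }i\ne l.$$
Then
$$\log J\le m\log\Big(1+\frac2\eta\Big)+\frac1{n+1}\log\frac{\operatorname{vol}(\eta\operatorname{conv}(Y)+K)}{\operatorname{vol}(K)}.$$

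### 3.2. Inexact Measurements

Taking $K$ to be the ball of noise vectors gives the first main result.

**Theorem 3.2 (Bits per measurement).** Let $\mathcal X$ be a $\delta$-code that is resolved at noise level $\epsilon>0$, and let $\rho=\max_{x\in\mathcal X}\|\mathcal L(x)\|_2$. Then
$$\frac{\log|\mathcal X|}{m}\le\log\Big(1+\frac4\delta\Big)+\frac rp\log\Big(1+\frac\rho\epsilon\Big).$$

The first term is the convex bound. The second is the fraction $r/p$ of the precision of a measurement. Once $p\ge r\log(1+\rho/\epsilon)$, the machine obeys the convex bound up to a constant factor, even if $p$ is far smaller than $m$.

### 3.3. Arbitrarily Precise Measurements

Theorem 3.2 becomes empty as $\epsilon\to0$. To go further, we build $K$ from the alphabet. If $\mathcal L(\mathcal A)$ contains a convex piece, two atoms already generate all differences within that piece. We therefore seek a few pieces that together control the others.

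This is delicate because $\mathcal L$ may stretch different pieces in different directions and at unrelated scales. The next lemma handles this without any assumption on conditioning.

**Lemma 3.3 (Matrix committees).** Let $\mathcal M$ be a finite nonempty family of positive definite $m\times m$ matrices, and let $j>0$. There exist a sum $S_*$ of $t\le 60m/j+1$ members of $\mathcal M$, with repetition allowed, and a positive definite matrix $\Gamma$ such that:

1. for every $M\in\mathcal M$, the matrix $\Gamma-M$ has at most $j$ negative eigenvalues;
2. $\det(S_*+\Gamma)\le(24t)^{3m}\det S_*$.

Thus $\Gamma$ dominates every member in all but $j$ directions, and the committee $S_*$ controls $\Gamma$ in volume. Neither bound depends on the size of $\mathcal M$. For diagonal matrices, the coordinates play the role of the voters in [9], and the matrices that of the candidates.

**Theorem 3.4 (A bound independent of the noise).** Suppose that $\mathcal L(\mathcal A)$ is a union of $Q$ compact convex sets. Let $\epsilon>0$, and let $j\ge244\,m/p$ be a positive integer. There is a linear map $\pi:\mathbb R^m\to\mathbb R^{6j}$ with the following property.

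Let $\mathcal A_0\subset\mathcal A$ be a set on which $\pi\circ\mathcal L$ is constant. Let $\mathcal X$ be a $\delta$-code whose elements are convex combinations of $s$ atoms of $\mathcal A_0$. If $\mathcal X$ is resolved at noise level $\epsilon$, then
$$\frac{\log|\mathcal X|}{m}\le\log\Big(1+\frac{16}\delta\Big)+C\,\frac rp\Big(\log(2m)+\frac{\log Q}{j}\Big).$$

The map $\pi$ may depend on $\epsilon$, but the bound does not. For a finite alphabet, $\pi\circ\mathcal L$ may separate all atoms, which is consistent with the example after Lemma 2.4. For an alphabet with $k\ge12j$ continuous parameters, topology forces a large level set. Section 4.2 exploits this.

## 4. Stylized Applications of the Measurement Bounds

### 4.1. Sparse Vectors

Let $\mathcal A$ consist of the canonical vectors of $\mathbb R^d$ and their negatives. The constraint in (1.1) is then $\|x\|_0\le p$ together with $\|x\|_1\le\|x^\sharp\|_1$.

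To fix the scale, we require $\|\mathcal Lx\|_2\le\|x\|_2$ for all $r$-sparse $x$. A machine *succeeds at relative noise $\epsilon$* if, for every $r$-sparse $x^\sharp$ and every $e$ with $\|e\|_2\le\epsilon\|x^\sharp\|_2$, all its solutions satisfy $\|\hat x-x^\sharp\|_2\le\|x^\sharp\|_2/4$.

**Theorem 4.1 (Optimal trade-off for sparse vectors).** Let $2\le r\le p\le d$ and $0\le\epsilon\le c$, and put $H=r\log(ed/r)$. The least number of rows of a matrix, normalized as above, with which (1.1) succeeds at relative noise $\epsilon$ is
$$m^\star\asymp\min\Big\{H,\ \ p+\frac pr\cdot\frac{H}{\log(1/\epsilon)}\Big\},$$
where the last fraction is zero when $\epsilon=0$. Up to constants, the first term is attained using only the constraint $\|x\|_1\le\|x^\sharp\|_1$, and the second using only $\|x\|_0\le p$.

In particular, using $o(H)$ measurements requires both $p=o(H)$ and $p=o(r\log(1/\epsilon))$.

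**Remark 4.2 (Sharpness of Theorem 3.2).** Given $m\ge Cp$ and $0<\epsilon\le c$, take the largest $d$ for which $H\le cm(1+\frac rp\log\frac1\epsilon)$. By Theorem 4.1, $m$ measurements suffice. Appendix C.2 then gives a resolved $\frac18$-code with $\log|\mathcal X|\ge cH$, at a noise level of at least $\epsilon\rho/3$. So Theorem 3.2 is attained up to an absolute constant in this range.

### 4.2. Super-Resolution

Let $\mathcal A=\{\pm\delta_\omega:\omega\in[0,1]^k\}$ consist of signed Dirac measures. Then $\mathcal G_p$ is the total variation norm on measures with at most $p$ atoms, and is infinite elsewhere.

A *sensor* is a continuous map $F:[0,1]^k\to\mathbb B\subset\mathbb R^m$, and it defines $\mathcal L(\mu)=\int F\,d\mu$. It is *piecewise affine with $Q$ pieces* if the cube is a union of $Q$ compact convex sets on each of which $F$ is affine.

Distances in the cube are taken in $\ell_\infty$. A measure is *$\Delta$-separated* if its atoms are at least $\Delta$ apart. We measure errors at this resolution:
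$$\|\mu\|_\Delta=\sup\Big\{\int f\,d\mu:\ |f|\le1,\ f\text{ is }(2/\Delta)\text{-Lipschitz}\Big\}.$$
For a $\Delta$-separated measure, $\|\nu\|_\Delta=\|\nu\|_{\rm TV}$, because its sign pattern extends to an admissible $f$.

A sensor *succeeds at relative noise $\epsilon$* if, for every $\Delta$-separated $r$-sparse $\nu$ and every $e$ with $\|e\|_2\le\epsilon\|\nu\|_{\rm TV}$, all solutions of (1.1) satisfy $\|\hat\mu-\nu\|_\Delta\le\|\nu\|_{\rm TV}/4$.

**Theorem 4.3 (Optimal trade-off for point sources).** Let $k\ge1$, $2\le r\le p$, $0<\Delta\le c(kr)^{-2}$ and $a\ge1$. Put
$$m_0=k\min\{p,\ r\log(1/\Delta)\}.$$

1. Some piecewise affine sensor with at most $\Delta^{-3k}$ pieces and $m\le Cm_0$ succeeds at relative noise $\Delta$.
2. Every sensor that succeeds at relative noise $\Delta^a$ has $m\ge cm_0/a$.
3. Every piecewise affine sensor with at most $\Delta^{-ak}$ pieces that succeeds without noise has $m\ge cm_0/a$.

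Part 3 places no condition on the slopes or shapes of the pieces. For example, it covers sensors computed by ReLU networks of bounded depth and width polynomial in $1/\Delta$.

We do not know whether part 3 holds for all continuous sensors. For these, Lemma 2.4 gives $m\ge c\min\{p,\,rk\log(1/\Delta)\}$, which has the right order for each fixed $k$. If the sources need not be separated, a short argument covers all sensors.

**Proposition 4.4 (No separation).** If (1.1) recovers every signed $2$-sparse measure exactly from the noiseless data of a sensor, then $m\ge k(\lfloor p/2\rfloor+1)$. Conversely, some sensor with $m=(k+1)(p+r-1)$ gives exact noiseless recovery of all signed $r$-sparse measures.

The lower bound adapts the dimension count for regular maps [20] to the weight constraint. The obstruction is a pair of opposite sources, as in the experiment of [1, Section 5.2].

## Appendix A. Technical Details of Section 2

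### A.1. Proof of Lemma 2.4

Let $K=\mathcal L(\operatorname{conv}\mathcal A)$. In a nonnegative combination of linearly dependent vectors, one vector can be eliminated without increasing the sum of the coefficients. Since $p\ge m$, this gives $K=\mathcal L(\operatorname{conv}_p\mathcal A)$.

If the sets $\mathcal L(x)+\frac\delta4K$ and $\mathcal L(x')+\frac\delta4K$ met for distinct $x,x'\in\mathcal X$, then $\mathcal L(x-x')\in\frac\delta2K$, and $x-x'$ would collapse. So these sets are disjoint. They lie in $(1+\frac\delta4)K$, and comparing volumes in the span of $K$ proves the lemma. ∎

## Appendix B. Technical Details of Section 3

### B.1. Proof of Lemma 3.1

Consider the compact symmetric sets
$$K_t=\tfrac12\big(\eta\operatorname{conv}_t(Y)+K\big),\qquad 0\le t\le n+1.$$
For $t\le n$ we have $K_t-K_t\subset\eta\operatorname{conv}_{2n}(Y)+K$. The translates $y_i+K_t$ are therefore disjoint. They also satisfy
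$$y_i+K_t\subset\big(1+\tfrac\eta2\big)\operatorname{conv}_{t+1}(Y)+\tfrac12K\subset\big(1+\tfrac2\eta\big)K_{t+1}.$$
Hence
$$J\operatorname{vol}(K_t)\le(1+2/\eta)^m\operatorname{vol}(K_{t+1}),\qquad 0\le t\le n.$$
Multiply these $n+1$ inequalities. The result follows from $K_0=\frac12K$ and $K_{n+1}\subset\frac12(\eta\operatorname{conv}(Y)+K)$. ∎

### B.2. Proof of Theorem 3.2

We apply Lemma 3.1 to the points $\mathcal L(x)$, $x\in\mathcal X$, with $K=\epsilon\mathbb B$, $\eta=\delta/2\le1$ and $n=\lfloor p/r\rfloor$.

Since $2ns\le p$, we have $\operatorname{conv}_{2n}(Y)\subset\mathcal L(\operatorname{conv}_p\mathcal A)$. A violation of the hypothesis of the lemma would thus be a collapse. The volume ratio is at most $(1+\rho/\epsilon)^m$, and $n+1>p/r$. ∎

### B.3. Proof of Lemma 3.3

We use induction on $m\ge0$, for all real $j>0$ at once, with empty determinants equal to $1$. If $m\le j$, take $S_*=\Gamma$ to be any member. Suppose that $m>j$, and put $t_0=\lfloor12m/j\rfloor$.

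**Step 1: a lottery.** Draw $M_0,\dots,M_{t_0}$ independently from any distribution on $\mathcal M$. By symmetry,
$$\mathbb E\operatorname{tr}\big[M_0(M_0+\dots+M_{t_0})^{-1}\big]=\frac m{t_0+1}\le\frac j{12}.$$
The minimax theorem for finite games now gives a random sum $S$ of $t_0$ members such that
$$\mathbb E\operatorname{tr}\big[M(M+S)^{-1}\big]\le\frac j{12}\qquad\text{for every }M\in\mathcal M.\tag{B.1}$$

**Step 2: a median of the lottery.** Consider the function
$$\Sigma\mapsto\mathbb E\log\det(\Sigma+S)-\tfrac12\log\det\Sigma$$
on positive definite matrices. We have $S\succeq\tau I$ for some $\tau>0$. So the function is at least $\sum_i[\log(\lambda_i+\tau)-\frac12\log\lambda_i]$, where the $\lambda_i$ are the eigenvalues of $\Sigma$. It therefore attains its minimum, and at a minimizer $\mathbb E(\Sigma+S)^{-1}=\frac12\Sigma^{-1}$.

Both (B.1) and the lemma are invariant under congruence. We may thus assume that $\Sigma=I$, so that
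$$\mathbb E(I+S)^{-1}=\tfrac12I.\tag{B.2}$$

**Step 3: every member exceeds the median in few directions.** Fix $M\in\mathcal M$, and let $P$ project onto its eigenvectors with eigenvalue above $1$. Since $P\preceq M$ and $P\preceq I$,
$$\begin{aligned}\operatorname{tr}[M(M+S)^{-1}]&=m-\operatorname{tr}[S(M+S)^{-1}]\ \ge\ m-\operatorname{tr}[S(P+S)^{-1}]\\&=\operatorname{tr}[P(P+S)^{-1}]\ \ge\ \operatorname{tr}[P(I+S)^{-1}].\end{aligned}$$
Taking expectations and using (B.1) and (B.2) gives $\operatorname{rank}P\le j/6$.

Let $M'$ be obtained from $M$ by replacing each eigenvalue above $1$ with $1$. Then
$$0\prec M'\preceq I,\qquad M'\preceq M,\qquad\operatorname{rank}(M-M')\le j/6.$$

**Step 4: one committee covers a third of the directions.** By (B.2), some outcome $S$ has $\operatorname{tr}[S(I+S)^{-1}]\ge m/2$. Fix it. Let $W$ be spanned by its eigenvectors with eigenvalue at least $1/3$, and let $P_W$ be the projection onto $W$. Then
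$$\dim W+\tfrac14(m-\dim W)\ge\tfrac m2.$$
So $m'=\dim W^\perp\le2m/3$, and $S\succeq\frac13P_W$.

**Step 5: recursion.** Write matrices in blocks according to $W\oplus W^\perp$. Apply the induction hypothesis to the blocks $M'_{22}$, with $5j/6$ in place of $j$. We obtain a matrix $\Gamma'$ and members $M_1,\dots,M_{t'}$, where $1\le t'\le48m/j+1$. Define
$$S_*=S+\sum_{l=1}^{t'}M_l,\qquad\Gamma=\begin{pmatrix}2I&0\\0&2\Gamma'\end{pmatrix}.$$
The number of summands is $t=t_0+t'\le60m/j+1$.

A positive semidefinite $2\times2$ block matrix is at most twice its block diagonal. Hence $M'\preceq2\operatorname{diag}(I,M'_{22})$. By induction, this is at most $\Gamma$ plus a positive semidefinite matrix of rank at most $5j/6$. Adding $M-M'$ proves assertion 1.

For assertion 2, let $N=\sum_lM_l'\preceq t'I$ and $T=\frac13P_W+N\preceq S_*$. The Schur complement formula gives
$$\det T\ge3^{-m}\det N_{22}.$$
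Fischer's determinant inequality gives
$$\det(T+\Gamma)\le(t'+3)^m\det(N_{22}+2\Gamma')\le(8t')^m\det(N_{22}+\Gamma').$$
The ratio $\det(X+\Gamma)/\det X=\det(I+\Gamma^{1/2}X^{-1}\Gamma^{1/2})$ decreases as $X$ increases. Therefore
$$\frac{\det(S_*+\Gamma)}{\det S_*}\le\frac{\det(T+\Gamma)}{\det T}\le(24t')^m(24t')^{3m'}\le(24t)^{3m}.\qquad∎$$

### B.4. A Gaussian Estimate

For a $q\times n$ Gaussian matrix with $q\ge n\ge2$, the smallest singular value satisfies [17, Proposition A.3]
$$\mathbb P(\sigma_{\min}\le u)\le\Big(\frac{e\sqrt q\,u}{q-n+1}\Big)^{q-n+1}.$$
If $q\ge2n$ and $u=\sqrt q\,(4Q)^{-2/q}/(2e)$, this probability is at most $1/(4Q)$. Deleting columns cannot decrease $\sigma_{\min}$. A union bound gives the following.

**Lemma B.1.** Consider $Q$ subspaces of dimension at most $n$, where $n\ge2$, and a Gaussian matrix $G$ with $q\ge2n$ rows. With probability at least $3/4$, every vector $u$ in their union satisfies
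$$\|Gu\|_2\ge\tfrac1{11}\sqrt q\,Q^{-2/q}\|u\|_2.$$

### B.5. Proof of Theorem 3.4

If $j>m$, take $\pi$ injective. Then $\mathcal L$ is constant on $\mathcal X$, and a resolved code has at most one element. So assume that $j\le m$.

**Step 1: the committee.** Write $\mathcal L(\mathcal A)=\bigcup_{\sigma=1}^QC_\sigma$, and put
$$D_\sigma=\tfrac12(C_\sigma-C_\sigma)\subset\mathcal L(\operatorname{conv}_2\mathcal A).$$
John's theorem, applied in the span of $D_\sigma$, gives $M_\sigma\succeq0$ with $\mathcal E(M_\sigma)\subset D_\sigma\subset\sqrt m\,\mathcal E(M_\sigma)$.

Apply Lemma 3.3 to the matrices $M_\sigma+\epsilon^2I$. We obtain $S_*$ and $\Gamma$ with $t\le61m/j\le p/4$, and
$$\tfrac1t\,\mathcal E(S_*)\subset\mathcal L(\operatorname{conv}_{2t}\mathcal A)+\epsilon\mathbb B.\tag{B.3}$$
Each $M_\sigma$ is at most $\Gamma$ plus a positive semidefinite matrix whose range $U_\sigma$ has dimension at most $j$. Fixing a point $b_\sigma\in C_\sigma$, we obtain
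$$C_\sigma\subset b_\sigma+2D_\sigma\subset b_\sigma+U_\sigma+2\sqrt m\,\mathcal E(\Gamma).\tag{B.4}$$

**Step 2: the map $\pi$.** In this step only, use coordinates in which $\Gamma=I$. The $Q^2$ subspaces $U_\sigma+U_{\sigma'}+\mathbb R(b_\sigma-b_{\sigma'})$ have dimension at most $3j$. By Lemma B.1 and Markov's inequality for the squared Frobenius norm, some $6j\times m$ matrix $\pi$ satisfies
$$\|\pi\|_{\rm op}\le2\sqrt{6jm},\qquad\|\pi u\|_2\ge\tfrac1{11}\sqrt{6j}\,Q^{-1/j}\|u\|_2$$
for all $u$ in these subspaces.

Let $A,A'\in\mathcal A_0$. By (B.4), $\mathcal L(A-A')=u+v$, where $u$ lies in one of the subspaces and $\|v\|_2\le4\sqrt m$. Since $\pi u=-\pi v$, we get $\|u\|_2\le22\sqrt m\,Q^{1/j}\|v\|_2$. In the original coordinates,
$$\mathcal L(A-A')\in R\,\mathcal E(\Gamma),\qquad R=92\,m\,Q^{1/j}.\tag{B.5}$$

**Step 3: covering.** Fix $x_0\in\mathcal X$, and put $y_x=\frac12\mathcal L(x-x_0)$ for $x\in\mathcal X$. These points lie in $\mathcal L(\operatorname{conv}_r\mathcal A)$. By (B.5) and convexity, they also lie in $R\,\mathcal E(\Gamma)$. Set
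$$\eta=\delta/8,\qquad n=\lfloor p/(4r)\rfloor,\qquad K=(\eta/t)\,\mathcal E(S_*).$$

Suppose that $y_x-y_{x'}\in\eta\operatorname{conv}_{2n}(Y)+K$ for distinct $x,x'$. Since $2nr+2t\le p$, (B.3) gives
$$\mathcal L(x-x')\in4\eta\,\mathcal L(\operatorname{conv}_p\mathcal A)+2\eta\epsilon\,\mathbb B.$$
This is a collapse. So the hypothesis of Lemma 3.1 holds.

Finally, $\eta\operatorname{conv}(Y)+K\subset2\eta R\,\mathcal E(S_*+\Gamma)$. By Lemma 3.3, the volume ratio in Lemma 3.1 is at most $(2tR)^m(24t)^{3m/2}$. As $t\le61m$, its logarithm is at most $Cm(\log(2m)+j^{-1}\log Q)$. Since $n+1>p/(4r)$, the theorem follows. ∎

## Appendix C. Technical Details of Section 4

### C.1. Standard Tools

**Lemma C.1 (Packing).** Let $Z$ have $N\ge2s$ elements. There are at least $(N/s)^{s/4}$ uniform probability vectors on $s$-subsets of $Z$ whose pairwise $\ell_1$ distances exceed $1/8$.

*Proof.* There are at least $(N/s)^s$ subsets of size $s$. The number obtained from a given one by replacing at most $s/16$ elements is at most $(16e)^{s/16}(16eN/s)^{s/16}$. Here we used $\sum_{i\le u}\binom ni\le(en/u)^u$ for $0<u\le n$. Since $256e^2\le2^{11}\le(N/s)^{11}$, this number is at most $(N/s)^{3s/4}$. Greedy selection finishes the proof. ∎

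**Lemma C.2 (A large level set).** Let $g:[0,1]^k\to\mathbb R^q$ be continuous, with $1\le q\le k/2$, and let $\Delta\le(48\sqrt k)^{-2}$. Some level set of $g$ contains a $\Delta$-separated set of at least $\Delta^{-k/4}$ points.

*Proof.* Let $\gamma_k$ denote standard Gaussian measure. Gromov's waist inequality [12, 13] states that every continuous map $\mathbb R^k\to\mathbb R^q$ has a level set $\Lambda$ with $\gamma_k(\Lambda+u\mathbb B)\ge\gamma_q(u\mathbb B)$ for all $u>0$.

As in [13], apply it to $g\circ\Psi$, where $\Psi$ applies the normal distribution function to each coordinate. The map $\Psi$ is $1$-Lipschitz and carries $\gamma_k$ to Lebesgue measure on the cube. Let $Z$ be a maximal $\Delta$-separated subset of $\Psi(\Lambda)$. The cubes of side $4\Delta$ centered on $Z$ cover $\Psi(\Lambda+\Delta\mathbb B)$. Hence
$$|Z|(4\Delta)^k\ge\gamma_q(\Delta\mathbb B)\ge\Big(\frac\Delta{3\sqrt k}\Big)^{k/2},$$
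where the last bound comes from the cube inscribed in $\Delta\mathbb B$. Thus $|Z|\ge(48\Delta\sqrt k)^{-k/2}\ge\Delta^{-k/4}$. ∎

We also use the matrix deviation inequality [18]. For a bounded set $T$, let $w(T)=\mathbb E\sup_{u\in T}|\langle g,u\rangle|$, where $g$ is a standard Gaussian vector. With probability at least $3/4$, a Gaussian matrix $G$ with $m$ rows satisfies
$$\sup_{u\in T}\big|\,\|Gu\|_2-\sqrt m\,\|u\|_2\big|\le Cw(T).\tag{C.1}$$

### C.2. Proof of Theorem 4.1

**Lower bound.** Take $\|\cdot\|=\|\cdot\|_1$. Lemma C.1 with $N=d$ gives a $\frac18$-code with $\log|\mathcal X|\ge\frac s4\log(d/s)\ge cH$. The normalization of $\mathcal L$ gives $\rho\le1/\sqrt s$.

A difference $z$ of two codewords has entries $\pm1/s$ on a set $I$ with $|I|>s/8$. Hence $\|z\|_2\ge1/\sqrt{8s}$. If $\|\hat x\|_1\le\|z\|_1/2$, then restricting to $I$ gives
$$\|\hat x-z\|_2\ge\frac{\|z\|_1}{2\sqrt{|I|}}=\frac{\|z\|_2}2.$$
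A successful machine therefore resolves the code at noise level $\epsilon/\sqrt{8s}$.

By Lemma 2.4, either $m>p$ or $m\ge cH$. If $\epsilon>0$, Theorem 3.2 also gives
$$cH\le m\log33+\frac rp\,m\log(1+3/\epsilon).$$
So either $m\ge cH$, or both $m>p$ and $m\ge cpH/(r\log(1/\epsilon))$. This is the lower bound.

**Upper bounds.** The set $T=\{u:\|u\|_2\le1,\ \|u\|_1\le2\sqrt r\}$ contains all $r$-sparse unit vectors and has $w(T)\le C\sqrt H$ [19]. Under (C.1), the matrix $\mathcal L=G/(\sqrt m+C\sqrt H)$ therefore has the required normalization. For each machine considered, $x^\sharp$ is feasible. So the error $u=\hat x-x^\sharp$ satisfies
$$\|\mathcal Lu\|_2\le2\epsilon\|x^\sharp\|_2.$$

First use only $\|\hat x\|_1\le\|x^\sharp\|_1$, which implies $\|u\|_1\le2\sqrt r\|u\|_2$. If $m$ is a large enough multiple of $H$, then (C.1) gives $\|\mathcal Lu\|_2\ge\|u\|_2/4$. This yields success for $\epsilon\le1/32$.

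Next use only $\|\hat x\|_0\le p$, and let $\epsilon>0$. The error lies in one of at most $\exp(2pH/r)$ coordinate subspaces of dimension at most $2p$. Take
$$m=4p+\Big\lceil\frac{8pH}{r\log(1/\epsilon)}\Big\rceil.$$
With positive probability, (C.1) and the conclusion of Lemma B.1 both hold. The latter gives $\|Gu\|_2\ge\sqrt{m\epsilon}\,\|u\|_2/11$. Since $H/m\le\log(1/\epsilon)$,
$$\|\mathcal Lu\|_2\ge c\sqrt{\frac{\epsilon}{\log(1/\epsilon)}}\,\|u\|_2\ge8\epsilon\|u\|_2$$
for $\epsilon$ below an absolute constant. This yields success. For $\epsilon=0$, use the matrix constructed for a sufficiently small positive noise level. ∎

### C.3. Proof of Theorem 4.3

Write $\lambda=\log(1/\Delta)$.

**Part 1.** Divide the cube into a grid of mesh $h=1/\lceil\Delta^{-2}\rceil$, and split each cell into $k!$ simplices by the standard Freudenthal triangulation. There are at most $\Delta^{-3k}$ simplices and at most $\Delta^{-3k}$ vertices.

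Let $\varphi_\omega\in L^2(\mathbb R^k)$ be the indicator of the cube of side $\Delta/2$ centered at $\omega$, scaled to have norm one. Then
$$\kappa(\omega,\omega')=\langle\varphi_\omega,\varphi_{\omega'}\rangle=\prod_{l=1}^k\Big(1-\frac{2|\omega_l-\omega'_l|}\Delta\Big)_+.$$
Let $\Phi$ be the piecewise affine map with $\Phi(v)=\varphi_v$ at each vertex $v$. Its values span a finite-dimensional Euclidean space.

Let $\nu$ be $\Delta$-separated and $r$-sparse, with support $Z$ and $\|\nu\|_{\rm TV}=1$. Let $\|\hat\mu\|_{\rm TV}\le1$, and put $u=\int\Phi\,d(\hat\mu-\nu)$. We claim that
$$\|\hat\mu-\nu\|_\Delta\le3\xi,\qquad\text{where }\xi=\sqrt r\,\|u\|_2+4k\Delta.\tag{C.2}$$

For $\theta\in[-1,1]^Z$, put $f_\theta=\sum_{\zeta\in Z}\theta_\zeta\,\kappa(\zeta,\cdot)$. The summands are nonzero on disjoint sets, so $f_\theta$ is $(2k/\Delta)$-Lipschitz. It is therefore within $2k\Delta$ of its interpolant $\langle\sum_\zeta\theta_\zeta\varphi_\zeta,\Phi(\cdot)\rangle$. The vectors $\varphi_\zeta$ are orthonormal, so
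$$\Big|\int f_\theta\,d(\hat\mu-\nu)\Big|\le\xi.$$

Let $b=\sum_\zeta\kappa(\zeta,\cdot)$, which takes values in $[0,1]$. Choosing $\theta$ to be the signs of $\nu$ gives $\int b\,d|\hat\mu|\ge1-\xi$. Hence $\int(1-b)\,d|\hat\mu|\le\xi$.

Now let $f$ be admissible in the definition of $\|\cdot\|_\Delta$, and take $\theta=f|_Z$. Where $\kappa(\zeta,\omega)>0$, we have $1-\kappa(\zeta,\omega)\ge2\|\omega-\zeta\|_\infty/\Delta$. It follows that $|f-f_\theta|\le2(1-b)$ everywhere. Since $f=f_\theta$ on $Z$, this proves (C.2).

Apply (C.1) to $T=\operatorname{conv}\{\pm\varphi_v\}_v$, for which $w(T)\le C\sqrt{k\lambda}$. Then $F=G\Phi/\beta$ is a sensor, where $\beta=\sqrt m+C\sqrt{k\lambda}$. If $\hat\mu$ solves (1.1) at relative noise $\Delta$, then $u\in2T$ and $\|Gu\|_2\le2\Delta\beta$. By (C.2) and the assumption on $\Delta$, it suffices to show that $\|u\|_2\le1/(24\sqrt r)$. Either of the following choices of $m$ does so.

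- If $m$ is a large enough multiple of $rk\lambda$, the bound follows from (C.1), which gives $\sqrt m\|u\|_2\le2\Delta\beta+2C\sqrt{k\lambda}$.
- If $m=48pk$, note that $u$ lies in one of at most $\Delta^{-6kp}$ subspaces of dimension at most $4pk$, each determined by $2p$ simplices. Choose $G$ to satisfy Lemma B.1 as well. Then $\|Gu\|_2\ge\sqrt m\,\Delta^{1/4}\|u\|_2/11$. Thus $\|u\|_2\le C\Delta^{3/4}\sqrt\lambda\le1/(24\sqrt r)$.

**Part 2.** Take $\|\cdot\|=\|\cdot\|_\Delta$. The grid of spacing $\Delta$ has at least $\Delta^{-k}$ points, and $s\le\Delta^{-1/2}$. Lemma C.1 gives a $\frac18$-code on this grid with $\log|\mathcal X|\ge crk\lambda$.

Its differences are $\Delta$-separated and have total variation at least $1/8$. So a successful sensor resolves it at noise level $\Delta^a/8$. Theorem 3.2, with $\rho\le1$, gives
$$c\,rk\lambda\le Cm+Ca\,\frac rp\,m\lambda.\tag{C.3}$$
This implies $m\ge cm_0/a$.

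**Part 3.** The grid code is resolved at noise level $0$. By Lemma 2.4, either $m>p$ or $m\ge crk\lambda$. This settles the case $k<12$.

Let $k\ge12$ and $j=\lfloor k/12\rfloor\ge k/24$. We may assume that $m\le pj/244$ and $m\le rk\lambda$, since otherwise there is nothing to prove. In particular, $\log(2m)\le C\lambda$.

We claim that for some $\epsilon>0$, no $\Delta$-separated $r$-sparse measure with total variation in $[\frac18,2]$ collapses at noise level $\epsilon$. Otherwise, take collapsing pairs $(\nu_n,\hat\mu_n)$ at noise levels tending to zero. Pass to a subsequence along which all positions and coefficients converge, with limits $\nu$ and $\hat\mu$. By separation, $\nu$ is $\Delta$-separated and $\|\nu_n\|_{\rm TV}\to\|\nu\|_{\rm TV}$. The measure $\hat\mu$ has at most $p$ atoms, and
$$\|\hat\mu\|_{\rm TV}\le\tfrac12\|\nu\|_{\rm TV},\qquad\mathcal L(\hat\mu)=\mathcal L(\nu).$$
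This contradicts success without noise and proves the claim.

The set $\mathcal L(\mathcal A)$ is a union of $Q\le2\Delta^{-ak}$ compact convex sets. Let $\pi$ be given by Theorem 3.4 for this $\epsilon$ and $j$. Since $6j\le k/2$, Lemma C.2 gives a $\Delta$-separated set $Z$ with $|Z|\ge\Delta^{-k/4}$ on which $\pi\circ F$ is constant.

Lemma C.1 gives a $\frac18$-code on $Z$ with $\log|\mathcal X|\ge crk\lambda$. By the claim, it is resolved at noise level $\epsilon$. Apply Theorem 3.4 with $\mathcal A_0=\{\delta_\omega:\omega\in Z\}$. Since $\log(2m)+j^{-1}\log Q\le Ca\lambda$, we again obtain (C.3). ∎

### C.4. Proof of Proposition 4.4

Let $t=\lfloor p/2\rfloor+1$, and suppose that $m<tk$. By invariance of domain, the map
$$(\omega_1,\dots,\omega_t)\mapsto\sum_{l=1}^t3^{-l}F(\omega_l)$$
is not injective on $[0,1]^{tk}$. Take distinct tuples $(\omega_l)$ and $(\omega_l')$ with the same image, and let $i$ be the first index at which they differ. The measures
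$$\nu=\delta_{\omega_i}-\delta_{\omega'_i},\qquad\hat\mu=\sum_{l>i}3^{i-l}(\delta_{\omega'_l}-\delta_{\omega_l})$$
have the same measurements. Moreover, $\hat\mu$ has at most $p$ atoms, and $\|\hat\mu\|_{\rm TV}<1<\|\nu\|_{\rm TV}$. So $\hat\mu\ne\nu$ solves (1.1), and recovery fails.

For the converse, [16, Theorem 1.2] gives, for each $n\ge2$, a continuous map $\mathbb R^k\to\mathbb R^{(k+1)(n-1)}$ that sends any $n$ distinct points to linearly independent vectors. Take $n=p+r$, restrict the map to the cube, and rescale it. A $p$-sparse measure and an $r$-sparse measure with equal measurements must then coincide. ∎

## References

[1] A. Eftekhari and P. Mohajerin Esfahani. The nonconvex geometry of linear inverse problems. arXiv:2101.02776.

[2] V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.* 12, 2012.

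[3] K. Do Ba, P. Indyk, E. Price and D. P. Woodruff. Lower bounds for sparse recovery. *SODA*, 2010.

[4] S. Foucart, A. Pajor, H. Rauhut and T. Ullrich. The Gelfand widths of $\ell_p$-balls for $0<p\le1$. *J. Complexity* 26, 2010.

[5] M. J. Wainwright. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inform. Theory* 55, 2009.

[6] S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar and B. Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Trans. Inform. Theory* 61, 2015.

[7] R. Mazumder, P. Radchenko and A. Dedieu. Subset selection with shrinkage: sparse linear modeling when the SNR is low. *Oper. Res.* 71, 2023.

[8] I. Z. Ruzsa. An analog of Freiman's theorem in groups. *Astérisque* 258, 1999.

[9] Z. Jiang, K. Munagala and K. Wang. Approximately stable committee selection. *STOC*, 2020.

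[10] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

[11] J. T. Kent and D. E. Tyler. Redescending M-estimates of multivariate location and scatter. *Ann. Statist.* 19, 1991.

[12] M. Gromov. Isoperimetry of waists and concentration of maps. *Geom. Funct. Anal.* 13, 2003.

[13] B. Klartag. Convex geometry and waist inequalities. *Geom. Funct. Anal.* 27, 2017.

[14] C. Poon, N. Keriven and G. Peyré. The geometry of off-the-grid compressed sensing. *Found. Comput. Math.* 23, 2023.

[15] A. Eftekhari, T. Bendory and G. Tang. Stable super-resolution of images: a theoretical study. arXiv:1805.09513.

[16] J. Buczyński, T. Januszkiewicz, J. Jelisiejew and M. Michałek. Constructions of $k$-regular maps using finite local schemes. arXiv:1511.05707.

[17] N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. *SIAM Rev.* 53, 2011.

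[18] C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, Springer, 2017.

[19] Y. Plan and R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. *IEEE Trans. Inform. Theory* 59, 2013.

[20] V. G. Boltyanskii, S. S. Ryshkov and Yu. A. Shashkin. On $k$-regular imbeddings and on applications to theory of function approximation. *Uspekhi Mat. Nauk* 15(6), 1960.
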